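# One Count Suffices: A Short Proof of the Coverage and Watch-Time Guarantee for `CAPTURE`

Claude

*Autonomous unpublished manuscript*

## Abstract

The `CAPTURE` algorithm of Asgarov et al. answers a text query with video footage that contains a matching clip at a requested rate. Its main theorem also compares the length of this footage with an oracle's, and the analysis first prunes an optimal set of spans until it is inclusion-minimal. We give a simpler proof that needs no pruning. It uses one function, the number of calibration scores below a given level. Evaluating this count at the test score gives coverage, and evaluating it at the model's success threshold gives the watch-duration bound. The proof is self-contained, applies to every optimal set of spans, and improves the confidence from $1-\delta-\beta$ to $(1-\delta)(1-\beta)$. We also prove the accompanying minimax lower bound, with an explicit constant at every sample size.

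## 1. Introduction

A viewer searching a video for an event wants a short excerpt that is likely to show it. `CAPTURE` [1] builds one from a grounding model. It finds a set of spans, the *anchor*, that is cheapest to watch among those with model success probability at least $q_0$. It then lists all spans with the anchor first and uses calibration data to cut the list. Theorem 1 of [1] says that the result has the requested coverage and, with high probability, is no longer than an oracle's excerpt at a higher success level.

The argument in [1, Sec. 4.1] counts the calibration examples on which the anchor succeeds. The algorithm, however, responds to scores, and a successful anchor need not give a small score. The authors connect the two by a deletion procedure that makes the anchor inclusion-minimal, and this procedure becomes a hypothesis of the theorem. We ask *whether the theorem can be read directly from the rule that cuts the list.*

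It can. A span is omitted exactly when enough calibration scores lie below the model success probability of the spans before it. Applying this rule to the first matching span bounds the chance of a miss. Applying it to the spans that come after level $q_0$ is reached bounds the footage. Neither step asks whether the anchor has redundant spans.

This note contributes the following.

- We prove both parts of [1, Theorem 1] from one counting rule, without the deletion procedure or any minimality argument.
- We obtain a slightly stronger statement, valid for any optimal anchor and with confidence $(1-\delta)(1-\beta)$.
- We give a short proof of the lower bound [1, Theorem 2], using two labels and one hidden bit per input.

The complete proofs are in Supp. A and B.

## 2. Related work

The rank argument for conformal coverage is classical [2]. Gupta et al. [3] formulate it for nested sets, Romano et al. [4] use accumulated model probability as a score, and COVER [5] applies conformal calibration to video grounding. Le Bars and Humbert [6] express calibration as a constraint on a count and bound set size by a population quantile. Gao et al. [7] obtain oracle volume bounds by placing a near-optimal set inside a nested family.

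The closest work is [1] itself. We keep its plan of confining the output to the anchor and comparing the anchor with the oracle, and we simplify the confinement step. The binomial tail bound is due to Okamoto [8] and is a case of Hoeffding's inequality [9]. We include a proof by the standard change of measure. For the lower bound, the idea that model error conceals the easy inputs is stated in [1]. Independent hidden bits on a large input set are a familiar device, used for example by Lee and Barber [10].

## 3. Setting

**Temporal video grounding.** An example $(X,Y)\sim P$ has an input $X$, consisting of a video and a text query, and a label $Y$, which is an interval in $[0,T]$. The pool $\mathcal P$ is a set of $N$ intervals of positive length, called spans. A model supplies a probability distribution $Q(\cdot\mid x)$ on $\mathcal P$.

**Coverage and watch duration.** Fix $\tau\in(0,1]$ and $\alpha\in(0,1)$. A span $s$ *matches* $y$ if $|s\cap y|/|s\cup y|\ge\tau$. A set $C\subseteq\mathcal P$ matches $y$ if one of its spans does, and $a_\tau(C,y)$ is the indicator of this event. The watch duration $W(C)=\left|\bigcup_{s\in C}s\right|$ is monotone in $C$.

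**Conditional success and optimal watch duration.** The true and model success probabilities are

$$
U_P(C\mid x)=\mathbb E[a_\tau(C,Y)\mid X=x],\qquad
U_Q(C\mid x)=\sum_{y\in\mathcal P}Q(y\mid x)\,a_\tau(C,y).
$$

The oracle's duration at level $r$ is

$$
\operatorname{OPT}_P(x,r)=\min\{W(C):C\subseteq\mathcal P,\ U_P(C\mid x)\ge r\}.
$$

## 4. Method and guarantees

### 4.1. `CAPTURE`: algorithm and proof intuition

We recall the algorithm of [1]. Given $q_0\in[0,1]$, its anchor is

$$
A(x)\in\arg\min\{W(C):C\subseteq\mathcal P,\ U_Q(C\mid x)\ge q_0\}.\tag{1}
$$

List the pool as $s_1,\dots,s_N$ with the spans of $A(x)$ first. In [1], each of the two groups is sorted by decreasing model probability, but any fixed rule will do here. Put

$$
u_j(x)=U_Q(\{s_1,\dots,s_j\}\mid x).
$$

Every span matches itself, so $0=u_0(x)\le\dots\le u_N(x)=1$. The *score* of an example $(x,y)$ is $u_{j-1}(x)$, where $s_j$ is the first span that matches $y$.

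**Calibration.** Compute the scores $Z_1,\dots,Z_n$ of $n$ labeled examples and set $k=\lceil(n+1)(1-\alpha)\rceil$. Let $\hat q$ be the $k$th smallest score if $k\le n$, and let $\hat q=1$ if $k=n+1$.

**Prediction.** If $\hat q=1$, output $\widehat C(x)=\mathcal P$. Otherwise output $\widehat C(x)=\{s_1,\dots,s_j\}$ for the least $j$ with $u_j(x)>\hat q$.

Our proof sees the calibration data only through the nondecreasing count

$$
H(t)=\#\{i\le n:Z_i<t\}.\tag{2}
$$

The output can miss only if $H(Z_{n+1})\ge k$, where $Z_{n+1}$ is the test score. It can leave the anchor only if $H(q_0)<k$. Symmetry controls the first event, and a binomial tail controls the second.

### 4.2. Analysis

**Assumption 1 (Sampling).** The calibration examples and the test example $(X,Y)=(X_{n+1},Y_{n+1})$ are i.i.d. from $P$. The model, pool, $q_0$ and the measurable anchor and ordering rules are fixed in advance.

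**Assumption 2 (Model misspecification).** Let

$$
e_+(x)=\max_{C\subseteq\mathcal P}\bigl(U_Q(C\mid x)-U_P(C\mid x)\bigr)_+,\qquad
e_-(x)=\max_{C\subseteq\mathcal P}\bigl(U_P(C\mid x)-U_Q(C\mid x)\bigr)_+.
$$

For some $\epsilon_A,\epsilon_L\ge0$ and $\beta\in[0,1)$, we have $\mathbb E\,e_+(X)\le\epsilon_A$ and $\Pr(e_-(X)\le\epsilon_L)\ge1-\beta$.

**Assumption 3 (Realizability).** The pool $\mathcal P$ matches $Y$ almost surely.

**Assumption 4 (Optimization oracle).** The anchor $A(x)$ is an exact minimizer in (1).

Assumptions 1–3 are those of [1]. Realizability makes the scores and $\operatorname{OPT}_P(X,r)$, for $r\le1$, almost surely well defined. Assumption 4 of [1] additionally deletes spans from a minimizer for as long as it remains feasible. A feasible subset of a minimizer is again a minimizer, so our assumption includes theirs.

**Theorem 1 (Coverage and watch-duration guarantee).** *Under Assumptions 1 and 3, for every $q_0\in[0,1]$,*

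$$
\Pr\bigl(a_\tau(\widehat C(X),Y)=1\bigr)\ge1-\alpha.\tag{3}
$$

*If Assumptions 2 and 4 hold as well, $k\le n$, $\delta\in(0,1)$, and*

$$
\frac kn+\epsilon_A+\sqrt{\frac{\log(1/\delta)}{2n}}\le q_0\le1-\epsilon_L,\tag{4}
$$

*then*

$$
\Pr\bigl(W(\widehat C(X))\le\operatorname{OPT}_P(X,q_0+\epsilon_L)\bigr)
\ge(1-\delta)(1-\beta)\ge1-\delta-\beta.\tag{5}
$$

For fixed $\delta$ and the smallest $q_0$ in (4), the oracle level tends to

$$
r^\star=1-\alpha+\epsilon_A+\epsilon_L
$$

as $n\to\infty$. The second theorem of [1] shows that no method can lower this limit.

To state it, take $\mathcal P$ to be all integer-endpoint spans in $[0,T]$. The input space is infinite, since queries are arbitrary text. Write $\mathfrak F_0$ for the pairs $(P,Q)$ that satisfy Assumptions 2 and 3 with $\beta=0$. An algorithm receives $Q$, $n$ i.i.d. labeled examples and a test input, and it may randomize. Call it *valid* if its output $\widehat C_n(X)$ satisfies (3) throughout $\mathfrak F_0$.

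**Theorem 2 (Minimax sharpness).** *Let $\tau,\alpha\in(0,1)$ and $\epsilon_A,\epsilon_L\ge0$ with $\epsilon_A+\epsilon_L<\alpha$. There are $T$ and $K_0>1$, depending only on $\tau$, with the following property. For every $r\in(0,r^\star)$, every $n\ge1$ and every valid algorithm, some $(P,Q)\in\mathfrak F_0$ satisfies*

$$
\Pr\left(\frac{W(\widehat C_n(X))}{\operatorname{OPT}_P(X,r)}\ge K_0\right)
\ge c_r:=\frac{\min\{r^\star-r,\,1-\alpha\}^2}{16}.\tag{6}
$$

*In this pair, neither $P(\cdot\mid x)$ nor $Q(\cdot\mid x)$ is constant in $x$.*

Since (6) holds for each $n$, it gives the $\liminf_n\inf\sup$ bound of [1] for every $K\in(1,K_0]$. It also covers every sequence $K_n\to1$, because eventually $K_n\le K_0$.

## 5. Comparison with the original argument

**Steps removed.** The table compares our proof with the argument in [1, Sec. 4].

| Step | Asgarov et al. | This note |
|---|---|---|
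| Prepare the anchor | Delete spans to reach inclusion-minimality, preserving feasibility and duration | Not needed |
| Relate success to scores | Minimality puts proper anchor prefixes below $q_0$, so anchor success implies $Z_i<q_0$ | By definition, $Z_i<q_0$ says that the first prefix reaching $q_0$ succeeds |
| Confine the output | Pass from anchor successes to scores, then to $\hat q$, then to the output | Reuse the counting rule that gave coverage |

**Why the original route needs pruning.** Take $T=2$, $\tau=1$ and $q_0=0.8$. Let $P=Q$ put mass $0.9$ on $[0,2]$ and $0.1$ on $[0,1]$. Every feasible set contains $[0,2]$, so $A=\{[0,2],[0,1]\}$ solves (1). This anchor matches the label $[0,1]$, yet that label has score $0.9>q_0$. The implication used in [1] is therefore false for unpruned anchors, while Theorem 1 still applies to them. Such anchors arise naturally when an optimal region is represented by all of its subintervals.

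## 6. Limitations and conclusion

**Limitations.** The original argument is already elementary. Our saving is the removal of one construction and the steps that depend on it, while the rank argument, a binomial tail and the oracle comparison remain. The comparison in Section 5 is with the main text of [1], as its supplementary proofs were not available to us. For the same reason, we do not claim that our hard instance for Theorem 2 differs from theirs. Condition (4) is unchanged and still requires an accurate model.

**Conclusion.** One count of calibration scores determines which spans `CAPTURE` returns. Its values at two points give the two guarantees, and pruning can be dropped from both the algorithm and the analysis.

# Supplementary Material

## A. Proof of Theorem 1

**The counting rule.** Since $u_j(x)$ is nondecreasing in $j$, the span $s_j$ is omitted exactly when $\hat q<u_{j-1}(x)$. When $\hat q=1$, neither happens. For $t\le1$, we have $\hat q<t$ exactly when $H(t)\ge k$. When $k=n+1$, again neither happens. So in all cases

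$$
s_j\notin\widehat C(x)\iff H(u_{j-1}(x))\ge k.\tag{S1}
$$

**Coverage.** If $\widehat C(X)$ misses $Y$, it omits the first matching span, so $H(Z_{n+1})\ge k$ by (S1). Thus $Z_{n+1}$ strictly exceeds at least $k$ entries of the list $Z_1,\dots,Z_{n+1}$. At most $n+1-k$ entries have this property, because the first $k$ in sorted order do not. The scores are i.i.d., so all entries are equally likely to have it. A miss therefore has probability at most $(n+1-k)/(n+1)\le\alpha$, which proves (3).

**Watch duration.** Let

$$
B(x)=\{s_j:u_{j-1}(x)<q_0\}.
$$

This is the shortest prefix with model success at least $q_0$. The anchor is also a prefix with model success at least $q_0$, so $B(x)\subseteq A(x)$.

The event $Z_i<q_0$ says that the first span matching $Y_i$ lies in $B(X_i)$, that is, $B(X_i)$ matches $Y_i$. Hence $H(q_0)\sim\operatorname{Bin}(n,p)$, where

$$
p=\mathbb E\,U_P(B(X)\mid X)\ge q_0-\mathbb E\,e_+(X)\ge\frac kn+\sqrt{\frac{\log(1/\delta)}{2n}}
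$$

by (4). The binomial tail bound (Lemma S1 below) gives $\Pr(H(q_0)\ge k)\ge1-\delta$.

Now suppose that $H(q_0)\ge k$ and $e_-(X)\le\epsilon_L$. By (S1), the first condition omits every span outside $B(X)$, so $\widehat C(X)\subseteq A(X)$. By the second, every $C$ with $U_P(C\mid X)\ge q_0+\epsilon_L$ is feasible in (1). Therefore

$$
W(\widehat C(X))\le W(A(X))\le\operatorname{OPT}_P(X,q_0+\epsilon_L).
$$

The first condition involves only calibration data and the second only the test input. They hold together with probability at least $(1-\delta)(1-\beta)$, which proves (5). ∎

For completeness, we prove the classical tail bound used above.

**Lemma S1 ([8, 9]).** *If $G\sim\operatorname{Bin}(n,p)$ and $0<k/n\le p$, then $\Pr(G<k)\le e^{-2n(p-k/n)^2}$.*

*Proof.* For $p=1$ the left side is zero. Otherwise put $b_h(t)=\binom nh t^h(1-t)^{n-h}$. For $h<k$ and $k/n\le t\le p$, the inequality $t(1-t)\le1/4$ gives

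$$
\frac{d}{dt}\log b_h(t)=\frac{h-nt}{t(1-t)}\le-4n\left(t-\frac kn\right).
$$

Integrating yields $b_h(p)\le e^{-2n(p-k/n)^2}\,b_h(k/n)$. Sum over $h<k$ and use $\sum_h b_h(k/n)=1$. ∎

## B. Proof of Theorem 2

**Two labels.** The sequence $\lceil\tau T\rceil$ is unbounded, so there is an integer $T\ge2/(1-\tau)$ with $\lceil\tau T\rceil>\lceil\tau(T-1)\rceil$. The integer $m=\lceil\tau T\rceil-1$ satisfies

$$
0<\tau(T-1)\le m<\tau T\le T-2.
$$

Set $K_0=(m+1)/m$, $y_0=[1,T-1]$ and $y_1=[0,T]$. We use three facts.

1. A span matches $y_1$ exactly when its length is at least $\lceil\tau T\rceil=m+1$.
2. The span $[1,m+1]$ has length $m$ and matches $y_0$, since $m/(T-2)\ge\tau$.
3. Every span $s$ that matches $y_1$ also matches $y_0$. For $s=[0,T]$, the ratio is $(T-2)/T\ge\tau$. Any other such span contains at most one of the cells $[0,1]$ and $[T-1,T]$, so $|s\cap y_0|/|s\cup y_0|\ge m/(T-1)\ge\tau$.

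**A family of instances.** Put

$$
\epsilon=\epsilon_A+\epsilon_L,\qquad
\gamma=\tfrac14\min\{r^\star-r,\,1-\alpha\},\qquad
M=\lceil n/\gamma\rceil.
$$

Let $X$ be uniform on $M$ inputs, and assign them distinct numbers $v_x\in[1-\alpha-4\gamma,\,1-\alpha-3\gamma]$. For $\theta\in\{0,1\}^M$, define

$$
Q(y_0\mid x)=v_x+\epsilon_A,\qquad P_\theta(y_0\mid x)=v_x+\epsilon\,\theta_x,
$$

with the remaining mass on $y_1$. These are probabilities because $v_x\ge0$ and $v_x+\epsilon<r^\star<1$. The model varies with $x$. So does every $P_\theta$, since $M\ge3$ forces two inputs to share a bit.

By fact 3, a set $C$ matches neither label, both labels, or $y_0$ alone. So $U_Q(C\mid x)-U_{P_\theta}(C\mid x)$ is either $0$ or $\epsilon_A-\epsilon\theta_x\in\{\epsilon_A,-\epsilon_L\}$. Both labels are in the pool, and hence $(P_\theta,Q)\in\mathfrak F_0$ for every $\theta$.

If $\theta_x=1$, then $P_\theta(y_0\mid x)\ge r^\star-4\gamma\ge r>0$. Fact 2 then gives

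$$
0<\operatorname{OPT}_{P_\theta}(x,r)\le m.\tag{S2}
$$

**Hidden bits.** Draw the $\theta_x$ independently from $\operatorname{Bernoulli}(\gamma)$, and then draw the calibration and test examples from $P_\theta$. Let $L$ be the event $W(\widehat C_n(X))\ge m+1$. By fact 1, success requires $Y=y_0$ or $L$. Averaging validity over $\theta$ gives

$$
1-\alpha\le\Pr(Y=y_0)+\Pr(L)\le1-\alpha-3\gamma+\epsilon\gamma+\Pr(L),
$$

so $\Pr(L)\ge2\gamma$. The event $F=\{X\notin\{X_1,\dots,X_n\}\}$ fails with probability at most $n/M\le\gamma$. Thus $\Pr(L\cap F)\ge\gamma$.

Condition on any values of $X_1,\dots,X_n,X$ for which $F$ holds. The calibration labels are generated from bits other than $\theta_X$, and $Q$ does not depend on $\theta$. So $\theta_X$ is still $\operatorname{Bernoulli}(\gamma)$ and is independent of the output. It follows that

$$
\Pr(L\cap F\cap\{\theta_X=1\})=\gamma\Pr(L\cap F)\ge\gamma^2=c_r.
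$$

On this event, (S2) makes the ratio in (6) at least $(m+1)/m=K_0$. The bound holds on average over $\theta$, so it holds for some fixed $\theta$. ∎
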